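# Separating inequalities with minor-closed supports over cut polytopes: a dichotomy under a noisy parity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subdivided bicycle wheel inequalities for cut polytopes were separated by passing to a larger class. We ask when this can be done for the class of all valid inequalities whose supports lie in a given minor-closed family of graphs. If the family omits a near-planar graph, a projective-planar graph and a windmill, then a fixed level of the Sherali–Adams hierarchy implies the whole class. In every other case, assuming that learning parity with low noise is hard, no class of valid inequalities that implies it can be separated in polynomial time. This applies in particular to supports that consist, like a bicycle wheel, of a planar graph and one more edge.

*Keywords:* Maximum cut; Separation algorithm; Graph minors; Learning parity with noise

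## 1. Introduction

For a graph $G$, let $\mathrm{CUT}(G)$ denote the convex hull of the incidence vectors of its cuts. By a *class* we mean a set of inequalities, each valid for $\mathrm{CUT}(K_N)$ for some $N$. The *support* of an inequality is the graph formed by the edges with non-zero coefficients. A class is *separable* if a polynomial-time algorithm, given $N$ and a rational point, returns a violated member or reports that there is none.

Barahona and Mahjoub [3] introduced the cycle and bicycle wheel inequalities. Gerards [11] showed that together they form a separable class, and Cheng [6] extended this to subdivisions. Using an idea of Cheriyan et al. [7], Cheng lets the subdividing paths become intersecting walks and separates the resulting larger class. Letchford and Sørensen [15] also work with a larger class. A cutting plane algorithm loses nothing by this, so we call a class *enlargeable* if some separable class implies it. Hardness of separation does not rule out an enlargement, as the results of Avis [2] on negative type inequalities illustrate.

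For a minor-closed family $\mathcal G$ of graphs, let $\mathcal I(\mathcal G)$ be the class of all valid inequalities with support in $\mathcal G$. Our aim is to decide when $\mathcal I(\mathcal G)$ is enlargeable. Three kinds of graphs govern the answer.

- A graph is *near-planar* if it has an edge whose deletion leaves a planar graph. Bicycle wheels are examples.
- A graph is *projective-planar* if it embeds in the projective plane.
- A *windmill* is obtained from a graph drawn in a disc in two steps. Add one vertex joined to some boundary vertices. Then, for some boundary arcs with pairwise disjoint interiors, add an edge joining the ends of each arc.

Section 3 shows that $\mathcal I(\mathcal G)$ is not enlargeable if $\mathcal G$ contains all graphs of one of these kinds, provided that learning parity with low noise is hard (Assumption 2.3). Section 4 shows, with no assumption, that in every other case a fixed level of the Sherali–Adams hierarchy implies $\mathcal I(\mathcal G)$. The resulting dichotomy is Theorem 4.3. Thus, under the assumption, no polynomial-time separation algorithm of any kind handles a minor-closed family that this hierarchy does not. Section 5 gives consequences and the sources of the ideas used.

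## 2. Preliminaries

We start with the basic result on cycle inequalities.

**Theorem 2.1** (Barahona and Mahjoub [3]). *If the restriction of $z\in\mathbb R^{E(K_N)}$ to every set of at most three vertices is a convex combination of cuts, then its restriction to every planar subgraph $T$ lies in $\mathrm{CUT}(T)$.*

A *$k$-local system* $\mu$ on a set $V$ gives a probability distribution $\mu_S$ on $\{0,1\}^S$ for each $S\subseteq V$ with $|S|\le k$, consistently under restriction. It is *symmetric* if each $\mu_S$ is invariant under exchanging $0$ and $1$. Let $\mathrm{SA}_k(N)$ consist of the points $z_{uv}=\Pr_\mu[u\text{ and }v\text{ differ}]$, where $\mu$ is a symmetric $k$-local system on $V(K_N)$. This is the Sherali–Adams relaxation [21]. It contains $\mathrm{CUT}(K_N)$ and is the projection of a linear system of size $N^{O(k)}$. So for fixed $k$, the inequalities valid for it form a separable class.

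**Proposition 2.2.** *Let $\mu$ be a symmetric $k$-local system on $B$, and let $\pi$ map $B$ to the vertices of a planar graph $T$. Suppose that at most $k-3$ elements of $B$ share their image with another element. Then some distribution on $\{0,1\}^B$ agrees with $\mu$ on every set whose image is a clique with at most three vertices.*

**Proof.** We may assume that $\pi$ is onto. Choose a representative in each fibre. Condition on an event that specifies, for every other element, whether it agrees with its representative. This gives a symmetric 3-local system on $V(T)$. By Theorem 2.1, a symmetric distribution on $\{0,1\}^{V(T)}$ has the same disagreement probabilities on the edges of $T$. A symmetric distribution on three bits is determined by these probabilities, so the two also agree on triangles. Extend the distribution to $B$ according to the event, and average over the events. □

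The following is the standard low-noise form of the hardness of learning parity with noise. Its use goes back to Alekhnovich [1].

**Assumption 2.3.** *Let $m=O(n)$ and $p=\Theta(n^{-1/2})$. Choose an $m\times n$ matrix $A$ and a vector $s$ uniformly over $\mathrm{GF}(2)$, and let the entries of $e$ be $1$ independently with probability $p$. No randomized polynomial-time algorithm distinguishes $(A,As+e)$ from a uniform pair with non-negligible advantage.*

The rest of this section is needed only in Section 4. Given a graph $J$ and $U\subseteq V(J)$, we call the elements of $U$ *nodes* and the components of $J-U$ *cells*. The *torso* is obtained from $J[U]$ by making the neighbourhood of each cell a clique. We call $U$ a *frame* if every cell has at most three neighbours.

A path $R$ of $J$ *projects* to a path $\bar R$ of the torso with the same nodes. Conversely, let $U$ be a frame and $F$ a triangle-free subgraph of the torso. The edges of $F$ within the neighbourhood of a cell have a common end. Contracting each cell into such an end gives a graph containing $F$. So a model of a triangle-free minor of the torso *lifts* to $J$.

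A *cross* for a cyclic sequence $\Omega$ of vertices is a pair of disjoint paths whose ends alternate in $\Omega$ and whose inner vertices avoid $\Omega$.

**Theorem 2.4** (Robertson and Seymour [18]). *If $J$ has no cross for $\Omega$, then $J$ has a frame containing $\Omega$ whose torso can be drawn in a disc with $\Omega$ in order on the boundary.*

A *cylinder* is the Cartesian product of a cycle and a path, and its copies of the cycle are its *rings*. The *shallow vortex grid* of order $t$ is the cylinder with $t$ rings of length $4t$, with the edges $v_{4i-3}v_{4i-1}$ and $v_{4i-2}v_{4i}$ $(1\le i\le t)$ added on the first ring $v_1\dots v_{4t}$.

**Theorem 2.5** (Thilikos and Wiederrecht [22]). *For each shallow vortex grid there is $g$ such that every graph without it as a minor has a tree-decomposition whose torsos have Euler genus at most $g$ after deleting at most $g$ vertices.*

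**Theorem 2.6** (Robertson and Seymour [17]). *Let $H$ embed in a surface $\Sigma$ other than the sphere. There is $r$ such that a graph embedded in $\Sigma$ has an $H$ minor whenever every non-contractible closed curve meets it at least $r$ times.*

The next statement is the grid theorem for tangles, applied to the tangle defined by $\beta$.

**Theorem 2.7** (Robertson, Seymour and Thomas [20]). *For every $r$ there is $\theta$ with the following property. Suppose $\beta$ assigns to each set $Y$ of fewer than $\theta$ vertices of a graph $T$ a component of $T-Y$, with $\beta(Y')\subseteq\beta(Y)$ whenever $Y\subseteq Y'$. Then $T$ contains an $r\times r$ wall such that, for $|Y|<r$, every row that misses $Y$ lies in $\beta(Y)$.*

Let $W_t$ be the cylinder with $t$ rings of length $t$, together with a vertex adjacent to the whole second ring.

**Proposition 2.8.** (a) *Every windmill is a minor of a shallow vortex grid, and of $W_t$ for all large $t$.*

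(b) *Let $p,q$ be distinct vertices of a planar graph $H$, and let $t$ be large. If vertices $p',q'$ of a plane graph are joined by $t$ internally disjoint paths and separated by $t$ disjoint cycles, then the graph has an $H$ minor with $p',q'$ in the branch sets of $p,q$.*

**Proof.** (a) We use the standard fact that a graph drawn in a disc is a minor of every large cylinder, with its boundary vertices rooted at consecutive vertices of the first ring. By splitting vertices, we may assume that each boundary vertex of the windmill meets at most one added edge. In $W_t$, model the disc on all rings but the first, and route the arc edges along the first ring.

For the other claim, expand the added vertex into a path running around the disc. Draw each arc edge so that it crosses this path, runs outside it, and crosses back. All crossings then lie on the outer region. Cutting them out leaves a graph in a disc, in which the four loose ends of each crossing are consecutive on the boundary. The standard fact applies again.

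(b) Take a minor-minimal graph with such paths and cycles. Every edge lies in exactly one of them, and every vertex other than $p',q'$ lies on both a path and a cycle. Number the cycles from $p'$ and call these numbers levels. No path edge is a chord of a cycle, since the cycle could be rerouted through it.

If some path is not monotone, choose a vertex $v$ of least level whose two path neighbours $a,b$ both lie one level lower. Consider the arc from $a$ to $b$ that $avb$ screens from the next cycle. An inner vertex of this arc would contradict the choice of $v$. So the arc is an edge and the path can be rerouted along it, contrary to minimality.

Thus the graph is a cylinder with $p'$ and $q'$ joined to its end rings. A sufficiently fine drawing of $H$ on it, with $p,q$ at the poles, gives the minor. □

## 3. Inequalities with no enlargement

Consider a system of linear equations in unknowns $x_i$ over $\mathrm{GF}(2)$, together with a rational $\delta>0$.

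- The system is *spread* if some distribution on its solutions has $\Pr[x_i=1]\le\delta$ for all $i$.
- It is *blocked* if some sum of its equations reads $\sum_{i\in I}x_i=1$ with $\delta|I|\le 1/200$.

We show that an enlargement would tell these two cases apart.

For each equation $x_{i_1}+\dots+x_{i_r}=b$, introduce 0–1 variables $s_0,\dots,s_r,w_1,\dots,w_r$ and the integer forms

$$s_0,\qquad s_{j-1}+x_{i_j}+s_j+2w_j-2\quad(1\le j\le r),\qquad s_r-b .$$

We call these forms *hard*. Let $\nu$ be the total number of variables, and let $X$ denote a 0–1 assignment to all of them. Every solution of the system extends to an $X$ at which all hard forms vanish.

Suppose that the system is blocked. Let $\ell_1,\dots,\ell_R$ be the hard forms of the equations in the sum, together with the *soft* forms $x_i$, $i\in I$. In the sum of these forms every variable has an even coefficient, and the constant is odd. So

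$$\ell_1(X)+\dots+\ell_R(X)=2\tau(X),\qquad \tau(X)\in\tfrac12+\mathbb Z\ \text{ for every }X .$$

Write the forms as the rows of an array $(a_{kl}(X))$ with $2\nu+2$ columns, a pair for each variable and a pair for the constants. Split each constant equally between its two columns. Distribute the occurrences of each variable, counting $2w_j$ as two occurrences, so that each of its columns receives half of them. Then row $k$ sums to $\ell_k$, and the two columns of each pair have equal sums. We use three orders of the columns.

- **(N)** The first half has one column of each pair, and the second half has their partners in reverse order.
- **(P)** As in (N), but the partners appear in the same order.
- **(W)** The two columns of each pair are adjacent.

Put $L=24R+3$, $P=(2\nu+2)L$ and $Q=87R$. Take the grid on the points $(i,j)$ with $0\le i\le P$ and $0\le j\le Q$, and triangulate it by the diagonals from $(i,j)$ to $(i+1,j+1)$. Its top side is $j=0$ and its bottom side is $j=Q$. With $\psi(u)=\max(0,\min(1,u))$, define

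$$\eta(i,j)=6\sum_{k,l}a_{kl}(X)\,\psi\!\left(\frac j{87}-k+1\right)\psi\!\left(\frac iL-l+1\right).$$

Let the *height* $h(i,j)$ be the integer congruent to $i+j$ modulo 3 that is nearest to $\eta(i,j)$. It is unique, because $\eta(i,j)$ has an odd denominator. The *label* of $(i,j)$ is the Boolean function $X\mapsto h(i,j)\bmod 2$. The labels have three properties.

1. *Each label depends on at most five variables.* It is determined by $\eta(i,j)$ modulo 6. A variable term for which both factors $\psi$ are integers contributes a multiple of 6. The remaining variable terms lie in one row and one column.

2. *For every $X$, the heights on a triangle are three consecutive integers, so its labels are not all equal.* The absolute values in a row of the array sum to at most 7, and those in a column to at most $2R$. Hence $\eta$ changes by less than $1/2$ along a horizontal or vertical edge. The three heights therefore differ by less than 4, and they are distinct modulo 3.

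3. *On the top and left sides the labels are the constants $0,1,1,0,1,1,\dots$. For $87(k-1)\le j\le 87k$, the labels of $(P,j)$ and $(0,j)$ agree whenever $\ell_k(X)=0$.* Indeed, $\eta$ is a multiple of 6 in all these cases, and 3 divides $P$.

A *tie* is an edge $e$ with a prescribed value $t_e\in\{0,1\}$. Each edge of the top and left sides is a tie, whose value is the sum modulo 2 of the labels of its ends. Each edge of the right side is a tie with the value of the corresponding left edge. We add further ties along the bottom side, whose vertices we denote by $0,\dots,P$.

**Order (N).** Here $h(P-i)=12\tau-h(i)$, $h(0)=0$ and $h(P/2)=6\tau$. Note that $6\tau$ is an odd multiple of 3. Tie $i$ to $P-i$ with value 0 for $i<P/2$, and tie $0$ to $P/2$ with value 1. The resulting graph is near-planar.

**Order (P).** Here $h(i+P/2)=h(i)+6\tau$. Tie $i$ to $i+P/2$ with value 1 for $0\le i\le P/2$. The new edges can be drawn through one crosscap, so the graph is projective-planar.

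**Order (W).** On the stretch of the bottom side below a pair of columns, the labels depend only on the variable of that pair, if it has one. They are 0 at both ends of the stretch. Add a vertex $o$ with label 0, and tie it to every bottom vertex with a constant label. Tie each other bottom vertex to the next vertex of its stretch with a non-constant label, if there is one. The labels at the ends of each new tie have a constant sum modulo 2, which we take as its value. The graph is a windmill.

In all three cases, the labels respect the added ties for every $X$. Below, $z(\Delta)$ is the sum of $z$ over the edges of a grid triangle $\Delta$.

**Proposition 3.1.** *In each of the three cases, every cut satisfies*

$$\sum_{\Delta}\bigl(2-z(\Delta)\bigr)+\sum_{e:\,t_e=0}z_e+\sum_{e:\,t_e=1}(1-z_e)\ \ge\ 1. \tag{1}$$

**Proof.** On a cut, all terms are non-negative integers. Suppose that all vanish. Comparing the two triangles of a square shows that its top and right edges together contain as many cut edges as its left and bottom edges. Summing over the squares gives the same relation for the four sides of the grid. The left and right sides have equal counts, so the bottom side has $2P/3$ cut edges, as the top side does.

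In cases (N) and (P), the ties give the two halves of the bottom side equal counts. Each count is $P/3$, which is even. But $0$ and $P/2$ lie on opposite shores, so the count of the first half is odd.

In case (W), name the shores so that $o$ lies on shore 0. The ties force the cut to agree on the bottom side with the labels at some assignment $X$. From left to right, the height rises by 1 on a cut edge and falls by 2 on any other edge. With $2P/3$ cut edges the total change is 0. But it equals $12\tau(X)\ne0$. □

Inequality (1) depends on the unknown sum of equations. We now describe a test that does not.

Compute a polynomial bound $m_0$ on the number of vertices of any graph that could arise above. Let the vertices of $K_N$ consist of $m_0$ copies of every Boolean function of $X$ that depends on at most five variables. Then $N$ is polynomial in the size of the system.

Call a 15-local system $\mu$ on the variables *admissible* if each hard form vanishes with probability 1 and $\Pr_\mu[x_i=1]\le\delta$ for all $i$. Define $z(\mu)$ on the edges of $K_N$ by $z(\mu)_{fg}=\Pr_\mu[f\ne g]$. Put $\varepsilon=1/(4N^2)$. Let $\mathcal Q$ be the set of points that are within $\varepsilon$, in every coordinate, of $z(\mu)$ for some admissible $\mu$. It is the projection of a linear system of polynomial size.

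Now suppose that a separable class $\mathcal C$ implies all valid inequalities whose supports are of one of our three kinds. Let $\mathcal Q'$ be the set of points of $\mathcal Q$ that satisfy $\mathcal C$.

If the system is spread, its distribution gives an admissible $\mu$ with $z(\mu)\in\mathrm{CUT}(K_N)$. Then $\mathcal Q'$ contains $(1-\varepsilon)z(\mu)+\varepsilon\,\mathrm{CUT}(K_N)$. Since the cut polytope is full-dimensional and integral, this set has volume at least $\varepsilon^D/D!$, where $D=\binom N2$.

If the system is blocked, place inequality (1) in $K_N$ by sending each vertex to its own copy of its label. Consider $z(\mu)$ for any admissible $\mu$. The triangle terms vanish by properties 1 and 2. The tie terms vanish too, except on the 87 edges of the right side that belong to each soft form. By property 3, each of those terms is at most $\delta$. So the left side of (1) is at most $87\delta|I|<1/2$. Its coefficients have absolute value at most 3, so it is less than 1 throughout $\mathcal Q$. Hence $\mathcal Q'$ is empty.

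We can separate over $\mathcal Q'$ in polynomial time. The ellipsoid method [12, Theorem 3.2.1] therefore distinguishes spread systems from blocked ones in polynomial time.

It remains to see that this contradicts Assumption 2.3. Let $p=1/(40\lceil\sqrt n\,\rceil)$ and $\delta=2p$. A *noise vector* has independent entries that are 1 with probability $p$. We describe two random systems of $n+1$ equations in $3n$ unknowns.

In the first, choose an $(n+1)\times2n$ matrix $H$ and the right side $b$ uniformly, and choose noise vectors $e_1,\dots,e_n$. The matrix of the system is

$$[\,H\mid He_1+b\mid\dots\mid He_n+b\,].$$

Each $e_j$, followed by the $j$th unit vector, is a solution. By the Chernoff bound, the uniform distribution on these $n$ solutions shows that the system is spread, with probability $1-o(1)$.

The pair $(H,He_1)$ is indistinguishable from a uniform pair. To see this, take a pair $(A,y)$ as in the assumption with $A$ of size $2n\times(n-1)$. Let the rows of $H$ be a random basis of the left kernel of $A$, and output $(H,Hy)$. Replacing the vectors $He_j$ by uniform vectors one at a time now shows that the first system is indistinguishable from a uniform system.

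In the second system, the first $n$ equations are uniform. The last is a uniformly random sum of them, with a noise vector $f$ added to its coefficients and 1 added to its right side. So some sum of the equations reads $f\cdot x=1$. With probability $1-o(1)$ the weight of $f$ is at most $4np$. The system is then blocked, since $8np^2\le1/200$.

Adding noise to the last right side as well changes this distribution by at most $p$ in total variation. So the assumption, with $m=3n+1$, shows that no polynomial-time test tells the second system from a uniform one with constant advantage. Yet our test tells the two systems apart with probability $1-o(1)$. We have proved the following.

**Theorem 3.2.** *Suppose that a separable class implies all valid inequalities with near-planar support, or all with projective-planar support, or all whose support is a subgraph of a windmill. Then spread and blocked systems can be distinguished in polynomial time, and Assumption 2.3 is false.*

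## 4. Inequalities implied by local systems

In this section $\mathcal G$ is a minor-closed family that omits a near-planar graph $H_1$, a projective-planar graph $H_2$ and a windmill $H_3$. Let $pq$ be an edge such that $H_1-pq$ is planar. By subdividing edges we may assume that $H_1-pq$ and $H_2$ are triangle-free. Fix $t\ge4$ large enough for Proposition 2.8, applied to $H_3$ and to $H_1-pq$. *Bounded* means bounded in terms of $H_1,H_2,H_3$.

A set $Z\subseteq V(G)$ is *$\theta$-linked* if, whenever $|S|<\theta$, some component of $G-S$ contains more than half of $Z$. We call this component *big*. A set that contains at most half of $Z$ is *small*.

**Proposition 4.1.** *There are constants $a$ and $\theta$ with the following property. Let $G\in\mathcal G$ be connected and let $Z$ be $\theta$-linked. Then there are disjoint vertex sets, called hubs, of total size at most $a$, such that the graph $G'$ obtained by identifying each hub to one vertex has a frame that contains these vertices and has a planar torso and small cells.*

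**Proof.** None of the bounds below depends on $\theta$, which is chosen last.

*Step 1. There is a bounded set $A$ such that the big component $K$ of $G-A$ has a frame $U$ with small cells and a planar torso $T$.*

By Proposition 2.8(a), Theorem 2.5 applies to $G$. Choose a bag whose deletion leaves only small components. Let $A$ be the set deleted from its torso, and let $U$ be the part of the bag in $K$. The cells of $K$ are small, and its torso $T$ is connected and has Euler genus at most $g$. We repeat two operations, both of which keep the cells small and replace $T$ by a subgraph.

- If $T$ has a separating triangle $S$, keep as nodes only $S$ and the nodes in the big component of $G-A-S$.
- If deleting fewer than $r$ nodes from $T$ leaves only components of smaller Euler genus, move these nodes to $A$ and pass to the new big component.

Here $r\ge4$ is large enough for Theorem 2.6, applied to $H_1$ and $H_2$ on the surfaces of Euler genus at most $g$ in which they embed. The second operation occurs at most $g$ times, so $A$ stays bounded. Also $|U|\ge\theta-|A|\ge5$.

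When neither operation applies, embed $T$ in a surface $\Sigma$ of least Euler genus. Every non-contractible closed curve meets $T$ at least $r$ times, since otherwise we could cut along one. In particular, every triangle bounds a disc.

We claim that $T$ contains no $K_4$. In the sphere, a $K_4$ and a fifth node give a separating triangle. In another surface, the four discs cannot all be faces of the $K_4$, so one of them contains the fourth vertex. Its boundary does not separate $T$, so $T$ lies in this disc and is planar, a contradiction.

Hence $U$ is a frame. If $\Sigma$ is not the sphere, then $H_1$ or $H_2$ embeds in it. That graph is a minor of $T$ by Theorem 2.6, and it lifts to $G$. So $T$ is planar.

We call the components of $G-V(K)$ *satellites*. There are at most $|A|$ of them. For a satellite $o$, let $X_o$ be the non-empty set of nodes that are adjacent to $o$ or to a cell adjacent to $o$. For $Y\subseteq U$ with $|Y|<\theta-|A|$, the nodes in the big component of $G-A-Y$ form a component $\beta(Y)$ of $T-Y$.

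The *radial graph* of $T$ has the nodes and one point in each face as its vertices, and an edge for each corner of a face. The *distance* between two nodes is the number of faces on a shortest radial path joining them.

If $y$ has distance more than $j\ge1$ from $x$, then some cycle of $T$ separates $x$ from $y$ and has all its nodes at distance $j$ from $x$. Such a cycle lies in the boundary of the union of the faces incident with nodes at distance less than $j$. We call a shortest such cycle a *$j$th layer* from $x$ towards $y$. It is chordless, and all nodes at distance less than $j$ lie on the side of $x$.

*Step 2. There are a bounded $d$ and, for each satellite $o$, a node $c_o$ with the following property. For each $x\in X_o$ there is a set $Y_x$ of at most $d$ nodes, all within distance $d$ of $c_o$, such that $x\notin\beta(Y_x)$.*

For a bounded connected subgraph $\Gamma$ of the radial graph with node set $Y$, let $R(\Gamma)$ be the region of $\Gamma$ that contains $\beta(Y)$. This region shrinks as $\Gamma$ grows. We first find, for any $x,y\in X_o$, a bounded connected $\Gamma$ with $x,y\notin R(\Gamma)$.

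Let $\gamma$ be a shortest radial path from $x$ to $y$, with nodes $u_0,\dots,u_m$. If $m<t+3$, take $\Gamma=\gamma$. Otherwise let $C_1,\dots,C_{m-1}$ be layers from $x$ towards $y$. The path $\gamma$ meets $C_i$ only in $u_i$.

Suppose that $t$ disjoint paths join $C_i$ to $C_{i+t+1}$. Contract $C_i$ together with the side containing $x$, and $C_{i+t+1}$ together with the side containing $y$. By Proposition 2.8(b), $T$ has a model of $H_1-pq$ in which the branch set of $p$ contains $x$ and its neighbours, and that of $q$ contains $y$ and its neighbours. After lifting, $o$ is adjacent to both branch sets. This gives an $H_1$ minor of $G$, which is impossible.

By Menger's theorem, fewer than $t$ nodes of the closed annulus between the two layers therefore separate $x$ from $y$. A minimal such set is the node set of a radial cycle $N_i$ that separates $x$ from $y$. This cycle meets $\gamma$ between $u_{i-1}$ and $u_{i+t+2}$. There are three cases.

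- If $x\in R(N_1)$, take $N_1$ and the part of $\gamma$ from $x$ to $N_1$.
- If $y\in R(N_{m-t-2})$, proceed symmetrically.
- Otherwise some $i$ has $y\in R(N_i)$ and $x\in R(N_{i+1})$. Take these two cycles and a part of $\gamma$ joining them.

Let $d$ bound the number of vertices of the resulting $\Gamma$.

Fix $x_o\in X_o$. Among the connected radial subgraphs $\Gamma$ with at most $d$ vertices and $x_o\notin R(\Gamma)$, choose $\Gamma_o$ with $R(\Gamma_o)$ minimal under inclusion. Let $c_o$ be one of its nodes. Given $x\in X_o$, let $\Gamma$ be the subgraph found above for $x$ and $x_o$. If $\Gamma$ meets $\Gamma_o$, take its nodes as $Y_x$.

Suppose they are disjoint. If $\Gamma\subseteq R(\Gamma_o)$ and $\Gamma_o\subseteq R(\Gamma)$, the two regions would cover the sphere, although both miss $x_o$. So one of the two subgraphs misses the region of the other. The regions intersect, by the monotonicity of $\beta$, so they are nested. Minimality gives $R(\Gamma_o)\subseteq R(\Gamma)$. Thus $x\notin R(\Gamma_o)$, and we take the nodes of $\Gamma_o$ as $Y_x$.

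*Step 3. Enclosing the sets $X_o$ in disjoint discs.*

Apply Theorem 2.7 to $\beta$. A large wall in the plane contains $|A|+1$ large subwalls, any two of which are separated by many disjoint cycles. Each $c_o$ is near at most one of them. So some subwall $W$ is farther from every $c_o$ than all the bounded distances used below. Moreover, $W\subseteq\beta(Y)$ for each of the bounded sets $Y$ used below that misses $W$, since $W$ meets a row that misses $Y$.

Let $\Delta(c,j)$ be the closed disc that contains $c$ and is bounded by a fixed $j$th layer from $c$ towards $W$. The nodes not in the interior of $\Delta(c_o,d+1)$ induce a connected graph that contains $W$ and misses each $Y_x$ with $x\in X_o$. By Step 2, $X_o$ lies in the interior of this disc.

Start with the centres $c_o$ and $\rho=d+1$. If two discs $\Delta(c,\rho+t)$ and $\Delta(c',\rho+t)$ meet, then they are nested or their boundaries meet. In either case one of them, say the second, lies in the interior of $\Delta(c,3(\rho+t)+1)$. Discard $c'$ and replace $\rho$ by $3(\rho+t)+1$.

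After at most $|A|$ rounds, the discs $\Delta(c,\rho+t)$ are disjoint. Each $X_o$ lies in the interior of some $\Delta(c,\rho)$, and we assign $o$ to that centre $c$.

*Step 4. Dividing each disc into good sectors.*

Fix a centre $c$, and let $C_j$ now denote the boundary of $\Delta_j=\Delta(c,\rho+j)$. Let $v_1,\dots,v_m,v_{m+1}=v_1$ be the nodes of $C_t$ in order. Let $\gamma_i$ be the path from $c$ to $v_i$ in a fixed shortest path tree of the radial graph. It has $\rho+t+1$ nodes and meets each $C_j$ once.

For $i<i'$, the *sector* $\sigma$ from $i$ to $i'$ is the component of $\Delta_t\setminus(\gamma_i\cup\gamma_{i'})$ that contains the open arc of $C_t$ from $v_i$ to $v_{i'}$. It meets each $C_j$ in at most one arc. Sectors whose index intervals have disjoint interiors are disjoint.

Let $\Omega_\sigma$ be the sequence of nodes of $C_2$ in $\sigma$. Let $I_\sigma$ consist of the nodes of $\sigma$ strictly inside $C_2$ and the cells adjacent to them. Every neighbour of $I_\sigma$ lies in $\Omega_\sigma$, on $\gamma_i\cup\gamma_{i'}$, or in a satellite assigned to $c$.

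Define a graph $J_\sigma$ on $I_\sigma\cup\Omega_\sigma\cup\{h\}$, where $h$ is a new vertex. It has the edges of $G$ with an end in $I_\sigma$, where ends outside $I_\sigma\cup\Omega_\sigma$ are replaced by $h$. In addition, $h$ is joined to each node of $\Omega_\sigma$ that is adjacent in $T$ to a node of $\gamma_i\cup\gamma_{i'}$ strictly inside $C_2$.

Call $\sigma$ *bad* if it contains a path of $T$ from $C_1$ to $C_t$ and $J_\sigma$ has a cross for $(h,\Omega_\sigma)$. Otherwise call it *good*.

Consider a cross in a bad sector. Its four ends cannot all lie in $\Omega_\sigma$, since it would project to a cross drawn in $\Delta_2$. So it consists of a path $Q$ with both ends in $\Omega_\sigma$ and a path $R$ from $h$ to a node $\omega$ between them. By the Jordan curve theorem,

$$\text{every curve in }\Delta_2\text{ from }\gamma_i\cup\gamma_{i'}\text{ to }\omega\text{ meets }\bar Q. \tag{2}$$

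Hence the first edge of $R$ comes from a satellite $o$. The projection $\bar R$ of $R-h$ starts in $X_o$, so it meets $C_1$.

Follow the arc of $C_1$ in $\sigma$ from either end until it first meets $\bar Q\cup\bar R$. By (2), it meets $\bar Q$ first. So $C_1$ can be rerouted within $\sigma$, through $\bar Q$, in a way that avoids both $\bar R$ and $C_2$.

Suppose there are $2t|A|$ disjoint bad sectors. Then $2t$ of them have the same satellite $o$. Use these alternately in two ways.

- In a sector of the first type, take a path from $C_j$ to $C_{j+1}$ for each $j<t$.
- In a sector of the second type, reroute $C_1$ as above and keep $\bar R$.

This gives a model in $T$ of the cylinder with $t$ rings of length $t$, in which each branch set of the second ring contains one of the paths $\bar R$.

Lift the model, with one exception: if a path $R-h$ starts in a cell, keep the actual segments of $Q$ and $R$ in that cell. The neighbours of such a cell lie in $X_o$, strictly inside $C_1$. So every edge of the model between two of them belongs to $\bar Q$ or $\bar R$ of that sector, and is still realized. Contracting $o$ now gives a $W_t$ minor of $G$, and hence an $H_3$ minor. So there are fewer than $2t|A|$ disjoint bad sectors.

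A sector between consecutive indices is good. Start at $i=1$, and choose the largest $i'$ for which the sector from $i$ to $i'$ is good. If $i'=m+1$, stop. Otherwise mark $i'$ and $i'+1$, and continue from $i'+1$ unless it equals $m+1$. Each such round passes a bad sector, so the number of marks is bounded.

Let $\Gamma_c$ be the union of $\gamma_1$ and the paths with marked indices. It is a tree with a bounded node set $Y_c$, and it divides $\Delta_t$ into good sectors.

*Step 5. Redrawing.*

The hub of $c$ consists of $Y_c$ and the vertices of $A$ in the satellites assigned to $c$. In the drawing of $T$, shrink each tree $\Gamma_c$ to a point. The drawing stays plane. Treat each of the good sectors as follows.

- If $\sigma$ contains no path from $C_1$ to $C_t$, remove the components of $T-Y_c$ that contain a node of $\sigma$ belonging to some $X_o$. They lie in $\sigma$ and miss $W$. With their adjacent cells they become small cells of $G'$, adjacent only to the hub.
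- Otherwise $J_\sigma$ has no cross. The part of $\sigma$ in $\Delta_2$ has become a disc with $(h,\Omega_\sigma)$ on its boundary. Replace its contents by the torso given by Theorem 2.4.

Let $U'$ be the vertex set of the final drawing. We check the remaining cells of $G'-U'$.

A cell inside a satellite is small and is adjacent only to one hub. An old cell that survives still has its neighbours in a clique of at most three vertices of the drawing. If it is adjacent to a satellite $o$, all its old neighbours lie in $X_o$, and therefore in the hub of $o$.

A cell $D$ given by Theorem 2.4 also has its neighbours in such a clique. To see that it is small, let $Y$ consist of all the sets $Y_c$ and the remaining neighbours of $D$ in $K$, where a neighbour lying in an old cell is replaced by the nodes adjacent to that cell. The big component of $G-A-Y$ avoids the neighbours of $D$ and contains the nodes of $W$. Hence it misses $D$.

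Every edge of $G'[U']$ appears in the drawing. So $U'$ is the required frame. □

We now combine Propositions 2.2 and 4.1. Put $w=2\theta+2a+8$ and $k=w+\theta+a+3$. Let $G\in\mathcal G$ be connected, and let $\mu$ be a symmetric $k$-local system on $V(G)$. Write $N(C)$ for the set of vertices outside $C$ with a neighbour in $C$. We prove the following by induction on $|C|$.

> If $G-C$ is non-empty and connected and $|N(C)|\le w$, then some distribution on $\{0,1\}^{C\cup N(C)}$ agrees with $\mu$ on $N(C)$ and on every edge with an end in $C$.

We use the fact that two distributions that agree on their common variables have a common extension. Assume $C\ne\emptyset$, and let $Z=N(C)$ and $O=V(G)\setminus C$. If $|Z|<w$, choose $v\in C$ with a neighbour in $O$, and combine $\mu_{Z\cup\{v\}}$ with the distribution for $C\setminus\{v\}$.

So let $|Z|=w$. We find a set $B$ with $Z\subseteq B\subseteq Z\cup C$, and a distribution on $\{0,1\}^B$, with these properties:

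- every component $D$ of $G[C\setminus B]$ has $|N(D)|<w$;
- the distribution agrees with $\mu$ on $Z$, on the edges within $B$, and on each $N(D)$.

If $Z$ is not $\theta$-linked, choose $S$ with $|S|<\theta$ such that all components of $G-S$ are small. Take $B=Z\cup(S\cap C)$ and the distribution $\mu_B$. Then $|N(D)|<\theta+w/2<w$.

If $Z$ is $\theta$-linked, take $G'$ and its frame $U'$ from Proposition 4.1. Let $B$ consist of $Z$ and the vertices of $C$ whose images lie in $U'$. The image of $O$ in $G'$ is connected, and it lies in no cell because it contains the image of $Z$. So its nodes form a non-empty connected set in the torso. Contract this set to a vertex $\zeta$, which keeps the torso planar. Let $\pi$ send $Z$ to $\zeta$ and every other vertex of $B$ to its image. At most $w+a$ vertices share an image with another.

A cell that meets $O$ has a neighbour that was contracted into $\zeta$. It follows that $\pi$ sends each edge within $B$ to an edge or a vertex. Each $D$ lies in a cell $D'$, and $N(D)\subseteq N_G(D')\cup(Z\cap D')$. So $\pi(N(D))$ is a clique with at most three vertices, and $|N(D)|\le a+3+w/2<w$. Proposition 2.2 gives the distribution.

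To finish the induction, let $D^+$ be the set of vertices outside the component of $G-D$ that contains $O$. Then $D\subseteq D^+\subseteq C$, the graph $G-D^+$ is connected, and $N(D^+)\subseteq N(D)$. In particular $D^+\ne C$, so the induction hypothesis applies to $D^+$.

The sets $D$ are connected and pairwise non-adjacent. Hence any two of the sets $D^+$ are nested, or else disjoint and non-adjacent. Restrict the distribution on $B$ to the vertices outside all the $D^+$, and combine it with the distributions for the maximal sets $D^+$. This proves the claim.

Taking $C$ to be all vertices but one shows that the disagreement probabilities of $\mu$ on $E(G)$ form a point of $\mathrm{CUT}(G)$. A disconnected graph is treated one component at a time. This gives the positive half of the dichotomy, which needs no assumption.

**Theorem 4.2.** *If a minor-closed family $\mathcal G$ omits a near-planar graph, a projective-planar graph and a windmill, then there is $k$ such that, for every $N$, all inequalities of $\mathcal I(\mathcal G)$ on $K_N$ are valid for $\mathrm{SA}_k(N)$.*

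Theorems 3.2 and 4.2 together give our main result.

**Theorem 4.3.** *Under Assumption 2.3, the following are equivalent for every minor-closed family $\mathcal G$.*

1. *Some class of valid inequalities that can be separated in polynomial time implies $\mathcal I(\mathcal G)$.*
2. *A fixed level of the Sherali–Adams hierarchy implies $\mathcal I(\mathcal G)$.*
3. *$\mathcal G$ omits a near-planar graph, a projective-planar graph and a windmill.*

## 5. Remarks

A subdivided bicycle wheel is near-planar, and it can also be drawn with one crossing. Only the second property accounts for its tractability. If a graph is drawn with $s$ crossings, then contracting the crossed edges through their crossing points leaves a planar graph. By Proposition 2.2, $\mathrm{SA}_{4s+3}$ implies every valid inequality with such a support. A local system can be pulled back along any map of vertices, so this remains true after the vertex identifications used in [6].

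For surfaces, Theorem 4.3 says that under Assumption 2.3 the inequalities supported on a fixed surface are enlargeable only for the sphere. This hardness is not inherited from optimization over the supports. Inequality (1) has coefficients of absolute value at most 3, and maximum cut with such weights is solvable in polynomial time on every fixed surface [10].

There is a reason for using a cryptographic assumption. Membership in $\mathrm{CUT}(K_N)$ and violation of an inequality of the form (1) both have short certificates. A many-one reduction from satisfiability to telling these two cases apart would therefore give $\mathrm{NP}=\mathrm{coNP}$.

Chan et al. [5] showed that the Sherali–Adams hierarchy is optimal among polynomial-size linear programs for approximating constraint satisfaction problems. Theorem 4.3 is conditional and restricted to minor-closed supports, but it covers arbitrary separation algorithms. Del Pia [9] recently used lattice problems to give evidence of hardness for polytopes of Chvátal rank one. The two random systems in Section 3 are adapted from Alekhnovich's cryptosystems [1], and the heights are those of the triangular Ising antiferromagnet [4].

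On the positive side, exactness for bounded treewidth is in [23], compact formulations for graphs excluding a single-crossing minor are in [13], and branching at crossings is used in [8]. Morelle et al. [16] proved a structure theorem, based on vertex identifications, for graphs excluding a near-planar and a projective-planar graph. Their identified sets may be unbounded, whereas Proposition 2.2 needs them bounded. The sector argument follows the idea of the removal of vortices in [22], and the final induction follows the scheme of [19]. The name windmill is borrowed from a similar configuration in [14].
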